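# Sharp Growth Laws for Forgetting and Generalization Error of Continual Learning Beyond Isotropic Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Ju, Liang and Shroff computed the expected forgetting and generalization error of continual learning (CL) in overparameterized linear models with isotropic Gaussian features. For tasks of bounded signal power, their formulas stay bounded however many tasks are learned. We determine how far this guarantee extends when the feature variances decay, and find that it fails for every infinite summable spectrum. For power-law spectra and sufficiently many parameters, we obtain two sharp laws. If all $T$ tasks share one input distribution, the worst-case forgetting and generalization error both equal $\frac{1+\nu+o(1)}{4}\log T$, where $\nu$ is the noise floor of the learner per unit noise variance. If the input covariances may vary within a factor $\kappa>1$, both equal $T^{\theta+o(1)}$, where
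$$\theta=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$
The second law is attained by noiseless tasks with the same ground truth. Both laws extend to every strength of $\ell_2$ regularization. The growth disappears under random task sampling or model averaging.

## 1 Introduction

In continual learning, one model is trained on tasks that arrive in sequence, and it should perform well on all of them at the end. Lin et al. [1] analyzed this process exactly in a linear model. Each task provides $n$ samples with $p\ge n+2$ standard Gaussian features and noise variance $\sigma^2$. The learner interpolates them with the smallest change of parameters. If every ground truth has norm at most one, Theorem 4.1 of [1] bounds the expected generalization error by
$$4+\frac{p\sigma^2}{p-n-1}$$
for every number and order of tasks. Thus the error is controlled by the norms and pairwise distances of the ground truths, together with a noise floor.

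Kernel and learned features typically have decaying variances, and their covariance changes from task to task. One might expect this to alter only the constants in such a guarantee. We show that it alters the dependence on the number of tasks, and we give matching upper and lower bounds. The paper makes three contributions.

First, we let the tasks differ only in their ground truths, as in [1]. The worst-case error is then of the order of the number of dyadic scales of the spectrum that the learner has had time to learn. For power laws this is logarithmic, and we find the leading constant.

Second, we let the covariances vary within a factor $\kappa$. Every $\kappa>1$ turns the logarithm into a power, whose exponent we determine. For a common ground truth of unit Euclidean norm, the same analysis gives the worst-case convergence rate $T^{-4\sqrt\kappa/(1+\sqrt\kappa)^2+o(1)}$.

Third, we revisit the three factors studied in [1]: overparameterization, task similarity and task ordering. We also show that regularization postpones the growth only by postponing learning.

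## 2 Related Work

**Statistical studies of CL.** Karpel et al. [2] extended the generalization formula of [1] to $\ell_2$ regularization, and Karpel and Soudry [3] studied explicit and implicit regularization strengths. Both works use isotropic features. Ding et al. [4] bounded the error of SGD under general covariances with a common ground truth. Zhao, Su and Yang [5] derived exact asymptotics for a common ground truth, a fixed number of tasks, and commuting covariances with spectra bounded away from zero. The growth studied here requires an unbounded number of tasks and spectral scales.

**Worst-case studies of CL.** Evron et al. [6] considered jointly realizable tasks with bounded data and a solution of bounded Euclidean norm. Forgetting on the training data is bounded in that setting, and they showed that it need not vanish under adversarial orders. Random orders give vanishing forgetting; see Schliserman and Koren [7] for recent rates. Corollary 4.3 gives the exact exponent of the test error under adversarial orders when the Gaussian covariances are comparable.

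**Studies of maximal regularity.** The mean of our learner solves a discrete parabolic equation. The qualitative mechanism behind our logarithm is the failure of $L^\infty$ maximal regularity, due to Baillon [8]. See [9] for discrete time and [10] for logarithmic upper estimates. For time-dependent coefficients, counterexamples to regularity were given in [11, 12, 13]. We borrow from them the strategy of choosing a solution first and fitting the coefficients afterwards, and from Mooney [12] the use of a self-similar solution. Our weighted inequality is proved by the classical ground-state substitution for Hardy inequalities.

The closest results to ours are those of [1, 2, 5]. We go beyond them in three respects: (1) we treat decaying spectra together with arbitrary ground truths and arbitrarily long task sequences; (2) we allow non-commuting covariances; (3) we prove matching worst-case bounds at a fixed sample size, uniformly in the regularization strength. We are not aware of an earlier statement of either growth law.

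## 3 Continual Learning in Linear Models

Fix $n\ge1$, $\sigma\ge0$, $\kappa\ge1$ and a *spectrum* $\lambda_1\ge\lambda_2\ge\dots>0$ with $\sum_j\lambda_j<\infty$. The spectrum is *regular* if $\lambda_{j+1}/\lambda_j\to1$. Every power law $\lambda_j=j^{-\alpha}$ with $\alpha>1$ is regular. The model has $p\ge n+10$ parameters. Write $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ and $\|w\|_A^2=w^\top Aw$.

**Ground truth.** Task $t\in\{1,\dots,T\}$, where $T\ge2$, consists of a covariance $\Sigma_t$ and a vector $w_t^*\in\mathbb R^p$.

**Assumption 3.1.** For every $t$, we have $\Lambda\preceq\Sigma_t\preceq\kappa\Lambda$ and $\|w_t^*\|_\Lambda\le1$.

We call such tasks *admissible*. The second condition bounds the signal power, and it reduces to $\|w_t^*\|\le1$ for isotropic features.

**Data.** The $n$ columns of $X_t$ have law $\mathcal N(0,\Sigma_t)$. The labels are $Y_t=X_t^\top w_t^*+z_t$, with $z_t\sim\mathcal N(0,\sigma^2I_n)$. All columns and noise vectors are independent.

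**Learning procedure.** Starting from $w_0=0$, the learner sets
$$w_t=w_{t-1}+X_t(X_t^\top X_t+\rho I)^{-1}(Y_t-X_t^\top w_{t-1}).\tag{1}$$
For $\rho=0$ this is the learner of [1]. For $\rho>0$ it minimizes $\|X_t^\top w-Y_t\|^2+\rho\|w-w_{t-1}\|^2$, as in [2]. The strength $\rho$ is the same for all tasks, but may depend on $p$ and $T$. Define
$$\gamma=\frac1{1+\rho},\qquad H=\min\{\gamma T,\ 1/\lambda_p\}.$$
We call $H$ the *effective horizon*. It equals $T$ when $\rho=0$ and $p$ is large.

**Performance evaluation.** The excess test error on task $i$ is $\mathcal L_i(w)=\|w-w_i^*\|_{\Sigma_i}^2$. Following [1], forgetting and overall generalization error are
$$F_T=\frac1{T-1}\sum_{i=1}^{T-1}\big(\mathcal L_i(w_T)-\mathcal L_i(w_i)\big),\qquad G_T=\frac1T\sum_{i=1}^T\mathcal L_i(w_T).$$
Let $F^*$ and $G^*$ be the suprema of $\mathbb E[F_T]$ and $\mathbb E[G_T]$ over admissible sequences. The sequence is fixed before any data are drawn. Note that the untrained model has error at most $\kappa$ on every task.

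Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $n,\sigma,\kappa$ and the spectrum unless indicated otherwise. The term $o(1)$ refers to $H\to\infty$ and is uniform in $p,T,\rho$.

## 4 Main Results and Interpretations

Let $S(H)$ be the number of dyadic intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$, that contain some $\lambda_j\ge1/H$. Let
$$\nu=\lim_{t\to\infty}\mathbb E\|w_t\|_\Lambda^2\qquad\text{when }\Sigma_t\equiv\Lambda,\ w_t^*\equiv0,\ \sigma=1 .$$
This noise floor depends on $p$ and $\rho$. Its counterpart in [1] is $p/(p-n-1)$.

**Theorem 4.1.** *Let $\kappa=1$.*

*(i) For all sufficiently large $H$, $F^*\asymp G^*\asymp S(H)$. In particular, both tend to infinity.*

*(ii) Both $F^*$ and $G^*$ are at most*
$$\frac{1+\nu+o(1)}4\,\log H,$$
*with equality if the spectrum is regular. Moreover, $\nu\le C\gamma$, and $\nu\ge1$ when $\rho=0$.*

The mechanism is that feature $j$ takes about $1/(\gamma\lambda_j)$ tasks to learn, and equally long to unlearn. Teach a weak feature for a long time, then a stronger feature for a shorter time, and so on. No phase lasts long enough to erase the previous ones. The final model therefore resembles a sum of the ground truths, whereas its mean is a weighted average in the isotropic model. The accumulated error also acts as label noise in the last tasks, which produces the factor $1+\nu$ even when $\sigma=0$.

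**Theorem 4.2.** *Let $\kappa>1$ and $\theta=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$. For every $\varepsilon>0$,*
$$F^*,\,G^*\le C_\varepsilon(1+H)^{\theta+\varepsilon}.$$
*If the spectrum is regular, then*
$$F^*=H^{\theta+o(1)},\qquad G^*=H^{\theta+o(1)}.$$
*The lower bounds use at most two distinct ground truths. If $\gamma T\lambda_p\to0$, one common ground truth suffices.*

Here the changing covariances move error from weak features to strong ones, where it costs more. The ground truth in the construction has unit signal power and large Euclidean norm. Under the Euclidean normalization of [6], the same effect appears as a loss in the convergence rate.

**Corollary 4.3.** *Let $\kappa>1$ and $\sigma=0$, and let the spectrum be regular. In place of $\|w_t^*\|_\Lambda\le1$, require a common ground truth with $\|w^*\|\le1$. If $\gamma T\to\infty$ and $\gamma T\lambda_p\to0$, the worst-case values of $\mathbb E[F_T]$ and $\mathbb E[G_T]$ are both*
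$$(\gamma T)^{-\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}+o(1)}.$$

All proofs are in Appendix B. We now interpret the results along the three directions of [1].

### 4.1 The impact of overparameterization

**Additional weak features increase the worst-case error.** In [1], forgetting tends to zero as $p\to\infty$ with $T$ fixed, and it is bounded uniformly in $T$. Now take $\lambda_j=j^{-\alpha}$, $\rho=0$ and $T\ge p^\alpha$. Then $H=p^\alpha$, so
$$F^*=\frac{\alpha(1+\nu)+o(1)}4\log p\quad(\kappa=1),\qquad F^*=p^{\alpha\theta+o(1)}\quad(\kappa>1).$$
Since $n$ is fixed, this growth occurs arbitrarily far from the interpolation threshold $p=n$.

### 4.2 The impact of task similarity

**1) Pairwise distances do not determine the order of magnitude of the error.** The formulas of [1] depend on the ground truths only through their inner products. In our setting, even the extremal sequences of Theorem 4.1 have isometric copies with bounded error.

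**Proposition 4.4.** *Let $\kappa=1$, $\lambda_j=j^{-\alpha}$ and $p\ge2T$. For every admissible sequence there is another with the same inner products $w_i^{*\top}\Lambda w_k^*$ and with $\mathbb E[F_T],\mathbb E[G_T]\le C$.*

**2) Small covariance changes matter when they rotate the eigenvectors.** Covariances within a factor $1\pm\delta$ of a fixed one correspond to $\kappa=\frac{1+\delta}{1-\delta}$. This gives $\theta=\delta^2/4+O(\delta^4)$, which is positive for every $\delta>0$. Changing only the eigenvalues cannot produce a power law.

**Proposition 4.5.** *If all $\Sigma_t$ are diagonal, then $\mathbb E[F_T],\mathbb E[G_T]\le C\log(2+H)$.*

### 4.3 The impact of task ordering

**The growth is caused by the schedule.** The tasks in our lower bounds give bounded error when they are sampled at random.

**Proposition 4.6.** *If the tasks are sampled uniformly with replacement from any finite list of admissible tasks, then $\mathbb E[F_T],\mathbb E[G_T]\le C$.*

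## 5 Implications on Algorithm Design

### 5.1 Regularization delays the growth only by delaying learning

Suppose that all tasks have covariance $\Lambda$ and the same ground truth of unit signal power, supported on feature $j$. By Lemma A.1, the final expected error is at least $(1-C\gamma T\lambda_j)_+^2$. Bringing it below $1/4$ therefore requires $H\ge c/\lambda_j$.

For a regular spectrum, any choice of $(p,T,\rho)$ that achieves this has, as $j\to\infty$,
$$F^*\ge\big(\tfrac14-o(1)\big)\log(1/\lambda_j)\quad(\kappa=1),\qquad F^*\ge\lambda_j^{-\theta+o(1)}\quad(\kappa>1).$$
As an example, [2] showed that strength of order $T/\log T$ is optimal for isotropic features and i.i.d. ground truths. With that scaling and large $p$, our two laws become $(\frac14+o(1))\log\log T$ and $(\log T)^{\theta+o(1)}$.

### 5.2 Averaging removes the growth

One additional stored vector restores a bounded generalization error.

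**Proposition 5.1.** *For every admissible sequence, the average $\bar w=\frac1T\sum_{t=1}^Tw_t$ satisfies $\mathbb E\,\mathcal L_i(\bar w)\le C$ for all $i$. For noiseless tasks with a common ground truth, $\mathbb E\,\mathcal L_i(\bar w)\le C\|w^*\|^2/(\gamma T)$.*

## 6 Conclusions

The horizon-independent bounds implied by [1] do not extend to any infinite summable spectrum. For regular spectra, the worst case is $\frac{1+\nu+o(1)}4\log H$ under a shared input distribution and $H^{\theta+o(1)}$ under bounded covariance shift. These results concern the learner (1) with Gaussian features and fixed $n$. We have not determined the subpolynomial factor in the second law.

## A Useful Lemmas

Define
$$K_t=X_t^\top X_t+\rho I,\quad Q_t=X_tK_t^{-1}X_t^\top,\quad M_t=\mathbb EQ_t,\quad\tau_t=\mathbb E\,\mathrm{tr}K_t^{-1}.$$
We drop the index when discussing one task. We have $0\preceq Q_t\preceq I$, and (1) reads
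$$w_t=(I-Q_t)w_{t-1}+Q_tw_t^*+X_tK_t^{-1}z_t.\tag{2}$$
Also put $u_t=\Lambda^{1/2}w_t^*$, $a_t=\Lambda^{1/2}\mathbb Ew_t$ and $V_t=\mathbb E\|w_t-\mathbb Ew_t\|_\Lambda^2$.

The first lemma describes a single update.

**Lemma A.1.** *Let $\Lambda\preceq\Sigma\preceq\kappa\Lambda$ have eigenvalues $\ell_1\ge\dots\ge\ell_p$.*

*(a) We have $\tau\asymp\gamma$. For all $x,y\in\mathbb R^p$,*
$$\mathbb E(x^\top Qy)^2\le C\gamma^2\|x\|_\Lambda^2\|y\|_\Lambda^2,\qquad\mathbb E\|K^{-1}X^\top x\|^2\le C\gamma^2\|x\|_\Lambda^2.$$

*(b) $M$ is diagonal in every orthonormal eigenbasis of $\Sigma$. Its entries satisfy $\mu_j\ge\tau\ell_j/(1+C_0\ell_j)$ for a constant $C_0>0$, and $\mu_j+\mu_j^2\le\tau\ell_j$.*

*(c) We have $c\gamma\Lambda\preceq M\preceq C\gamma\Lambda$. The matrix $\widehat M=M(I-M/2)^{-1}$ satisfies*
$$\tau\Lambda(I+C_0\Lambda)^{-1}\preceq\widehat M\preceq\kappa\tau\Lambda.$$

The second lemma reduces both performance measures to the mean, up to constant factors.

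**Lemma A.2.** *For every admissible sequence:*

*(a) $\sum_{t\le T}\mathbb E\|w_t\|_\Lambda^2\le CT$. For noiseless tasks with a common ground truth, $\sum_{t=0}^T\mathbb E\|w_t-w^*\|_\Lambda^2\le C\|w^*\|^2/\gamma$.*

*(b) $V_T\le C(1+\max_{t<T}\|a_t\|^2)$.*

*(c) With $W=\mathbb E\|w_T\|_\Lambda^2=\|a_T\|^2+V_T$,*
$$(\sqrt W-1)_+^2\le\mathbb E[G_T]\le\kappa(\sqrt W+1)^2,\qquad\mathbb E[F_T]=\tfrac T{T-1}\mathbb E[G_T]+O(1).$$

The exponent $\theta$ comes from the following sharp inequality. For $0<\beta<1$, let
$$b=\frac2{1+\beta},\qquad\delta_\beta=\frac{2\sqrt\beta}{1+\beta},\qquad D(x)=(1+bx)e^{-(b-1)x}.$$
The quantity $\delta_\beta$ increases with $\beta$, and $\delta_\theta=\frac{\kappa-1}{\kappa+1}$.

**Lemma A.3.** *If $\eta>0$ and $f$ is Lipschitz on $[x_0,x_1]\subset(0,\infty)$ with $f(x_1)=0$, then*
$$\int_{x_0}^{x_1}x^{\beta-1}(f-f'/\eta)^2dx\ge\delta_\beta^2\int_{x_0}^{x_1}x^{\beta-1}f^2dx.$$
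*Moreover, $\int_0^\infty x^{\beta-1}(D-D')^2dx=\delta_\beta^2\int_0^\infty x^{\beta-1}D^2dx$.*

The last lemma lets us prescribe the mean update exactly on the weak features. Split $\Lambda=\Lambda_{\le J}\oplus\Lambda_{>J}$ after coordinate $J$.

**Lemma A.4.** *Let $1<\kappa'<\kappa$. For all sufficiently large $J$, with a threshold independent of $p$ and $\rho$, there is $\bar\tau\asymp\gamma$ with the following property. For every $p>J$ and every symmetric $(p-J)\times(p-J)$ matrix $B$ with $I\preceq B\preceq\kappa'I$, some admissible covariance has block-diagonal $M$ with lower block $\bar\tau\Lambda_{>J}^{1/2}B\Lambda_{>J}^{1/2}$.*

## B Proofs

### B.1 Proof of Lemma A.1

In an eigenbasis of $\Sigma$,
$$K=\rho I+\sum_j\ell_jg_jg_j^\top,\qquad Q_{jk}=\sqrt{\ell_j\ell_k}\,g_j^\top K^{-1}g_k,$$
with independent $g_j\sim\mathcal N(0,I_n)$. Let $K_{-j}$ omit the $j$-th summand.

(a) Since $\ell_i\ge\lambda_i$, we have $K_{-j}\succeq\rho I+\lambda_{n+10}\mathcal W$, where $\mathcal W$ is Wishart with $n+9$ degrees of freedom. Each diagonal entry of $\mathcal W^{-1}$ has law $1/\chi^2_{10}$, which has a finite fourth moment. Using $1/(\rho+x)\le\gamma\max\{1,1/x\}$, we obtain
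$$\mathbb E\|K^{-1}\|^4\le\mathbb E\|K_{-j}^{-1}\|^4\le C\gamma^4.\tag{3}$$
Hölder's inequality gives all the upper bounds. Jensen's inequality gives $\tau\ge n/(\rho+\mathrm{tr}\,\Sigma)\ge c\gamma$.

(b) Changing the sign of $g_j$ shows that $M$ is diagonal. By the Sherman–Morrison formula, $Q_{jj}=q/(1+q)$ with $q=\ell_jg_j^\top K_{-j}^{-1}g_j$. We have $\mathbb Eq\ge\tau\ell_j$ and $\mathbb Eq^2\le C\gamma^2\ell_j^2\le C_0\ell_j\mathbb Eq$. By Cauchy–Schwarz,
$$\mu_j\ge\frac{(\mathbb Eq)^2}{\mathbb E[q(1+q)]}\ge\frac{\tau\ell_j}{1+C_0\ell_j}.$$

For the other bound, let $\mathbb E'$ denote expectation given $K_{-j}$. Write $q=\sum_ie_i\xi_i^2$, where the $e_i$ are the eigenvalues of $\ell_jK_{-j}^{-1}$ and the $\xi_i$ are independent standard Gaussians. Put $\pi_i=\mathbb E'[e_i\xi_i^2/(1+q)]\le e_i$ and $\pi=\sum_i\pi_i$. Gaussian integration by parts, followed by Cauchy–Schwarz, gives
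$$\pi_i=e_i(1-\pi)-2\,\mathbb E'\frac{e_i^2\xi_i^2}{(1+q)^2}\le e_i(1-\pi)-2\pi_i^2.$$
Hence $e_i(1-\pi_i)\ge\pi_i+2\pi_i^2+\pi_i(\pi-\pi_i)\ge\pi_i(1+\pi)$. By Sherman–Morrison again,
$$\ell_j\,\mathbb E'\mathrm{tr}K^{-1}=\sum_ie_i(1-\pi_i)\ge\pi+\pi^2.$$
Take expectations, and use $\mathbb E\pi=\mu_j$ and Jensen's inequality.

(c) For $\mu\in[0,1]$ we have $\mu\le\mu/(1-\mu/2)\le\mu+\mu^2$. So (b) yields
$$\tau(\Sigma^{-1}+C_0I)^{-1}\preceq M\preceq\widehat M\preceq\tau\Sigma.$$
Now use $\Lambda\preceq\Sigma\preceq\kappa\Lambda$. ∎

### B.2 Proof of Lemma A.2

(a) Convexity in an eigenbasis of $Q$ gives $\|(I-Q)x+Qy\|^2\le\|x\|_{I-Q}^2+\|y\|_Q^2$. The noise in (2) contributes at most $\sigma^2\tau_t$ to the second moment. Lemma A.1 then gives
$$\mathbb E\|w_t\|^2\le\mathbb E\|w_{t-1}\|^2-c\gamma\,\mathbb E\|w_{t-1}\|_\Lambda^2+C\gamma.$$
Repeat the last task once and sum over $t\le T+1$. For noiseless tasks with a common ground truth, $w_t-w^*=(I-Q_t)(w_{t-1}-w^*)$. So $w_t-w^*$ satisfies the same inequality without its last term.

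(b) The vector $w_t-\mathbb Ew_t$ is the sum of three uncorrelated terms:
$$(I-Q_t)(w_{t-1}-\mathbb Ew_{t-1}),\qquad(Q_t-M_t)(w_t^*-\mathbb Ew_{t-1}),\qquad X_tK_t^{-1}z_t.\tag{4}$$
If $\mathrm{Cov}(w_{t-1})\preceq kI$, then $(I-Q_t)^2\preceq I-Q_t$ and Lemma A.1 imply
$$\mathrm{Cov}(w_t)\preceq kI-ck\gamma\Lambda+C\gamma^2(1+\|a_{t-1}\|^2)\Lambda.$$
By induction, $\mathrm{Cov}(w_T)\preceq kI$ for $k=(C/c)\gamma(1+\max_{t<T}\|a_t\|^2)$. Thus $V_T\le k\,\mathrm{tr}\Lambda$.

(c) The first claim follows from the triangle inequality in $L^2$. The second follows from (a) and the identity
$$(T-1)F_T=T\,G_T-\sum_{i=1}^T\mathcal L_i(w_i).\tag{5}$$
∎

### B.3 Proof of Lemma A.3

By rescaling, assume $\eta=1$. Let $\omega=x^{\beta-1}$ and $h=b^2x^\beta/(1+bx)$. Since $\delta_\beta^2=\beta b^2$,
$$h'+2h-\delta_\beta^2\omega-\frac{h^2}\omega=\frac{b^2\omega}{(1+bx)^2}(x+bx^2)\big(2-b(1+\beta)\big)=0.$$
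Consequently,
$$\omega\big[(f-f')^2-\delta_\beta^2f^2\big]+(hf^2)'=\omega\,(f-f'-hf/\omega)^2.$$
Integrating proves the inequality, because $\int(hf^2)'=-h(x_0)f(x_0)^2\le0$.

For $f=D$, the right side vanishes, since $D-D'=b^2xe^{-(b-1)x}=hD/\omega$. Also $hD^2$ vanishes at $0$ and at $\infty$. This proves the equality. ∎

### B.4 Proof of Lemma A.4

Take $J\ge n+10$. Let $K_0$ be the matrix $K$ formed from $J$ features with covariance $\Lambda_{\le J}$. Set $\bar\tau=\mathbb E\,\mathrm{tr}K_0^{-1}$. By Lemma A.1, $\bar\tau\asymp\gamma$ uniformly in $J$.

Let $(\alpha_i,v_i)$ be orthonormal eigenpairs of $\Lambda_{>J}^{1/2}B\Lambda_{>J}^{1/2}$. For $x\in[1,\kappa/\kappa']^{p-J}$, the covariance
$$\Sigma(x)=\Lambda_{\le J}\oplus\sum_ix_i\alpha_iv_iv_i^\top$$
is admissible. Its matrix $K$ equals $K_0+K_1$, where $K_1\succeq0$ is independent of $K_0$. Here $\mathbb EK_1\preceq\kappa\epsilon_JI$, with $\epsilon_J=\sum_{j>J}\lambda_j$. From $0\preceq K_0^{-1}-K^{-1}\preceq K_0^{-1}K_1K_0^{-1}$ and (3), we get
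$$(1-C\epsilon_J)\bar\tau\le\tau(x)\le\bar\tau.$$

Let $\mu_i(x)$ be the eigenvalue of $M$ on $v_i$. It is continuous in $x$ by bounded convergence. For large $J$, Lemma A.1(b) gives
$$1\le\frac{\bar\tau x_i\alpha_i}{\mu_i(x)}\le\frac{1+C_0\kappa\lambda_J}{1-C\epsilon_J}\le\frac\kappa{\kappa'}.$$
Thus $x\mapsto(\bar\tau x_i\alpha_i/\mu_i(x))_i$ maps the box continuously into itself. By Brouwer's theorem it has a fixed point. There $\mu_i(x)=\bar\tau\alpha_i$ for all $i$, as required. ∎

### B.5 Proof of Theorem 4.1

Here $M_t=M=\mathrm{diag}(\mu_j)$ with $\mu_j\asymp\gamma\lambda_j$. By (2),
$$a_T=\sum_{s=0}^{T-1}M(I-M)^su_{T-s}.$$
By duality, the largest value of $\|a_T\|$ over $\|u_t\|\le1$ is
$$R=\max_{\|x\|=1}\sum_{s=0}^{T-1}\|M(I-M)^sx\|.\tag{6}$$
For all $t\le T$, we have $\|a_t\|\le R$ and $|a_{t,j}|\le1$. We first estimate $R$, and then show that $F^*$ and $G^*$ equal $(1+\nu+o(1))R^2$.

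**Step 1: $R^2\asymp S(H)$.** By Jensen's inequality,
$$a_{T,j}^2\le\sum_{s<T}\mu_j(1-\mu_j)^su_{T-s,j}^2.$$
For $\lambda_j\in[x,2x)$, the weights are at most $C\gamma xe^{-c\gamma xs}$. These coordinates therefore contribute at most $C$ in total. Coordinates with $\lambda_j<1/H$ exist only if $H=\gamma T$. Their weights are at most $C/T$, so they also contribute at most $C$. Hence $R^2\le C(S(H)+1)$.

Conversely, we can select at least $cS(H)-C$ indices with $2/T\le\mu_j\le1/2$ whose values $\mu_j$ differ pairwise by a factor of at least two. Their windows $1/\mu_j\le s<2/\mu_j$ are disjoint. On the $j$-th window, let $u_{T-s}$ be the $j$-th coordinate vector, and set it to zero outside the windows. Each window contains at least $1/(2\mu_j)$ integers, on which $(1-\mu_j)^s\ge1/16$. So $a_{T,j}\ge1/32$ for every selected $j$. This proves the claim for large $H$, and shows that $R\to\infty$.

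**Step 2: $R^2\le(\frac14+o(1))\log H$.** Fix $\varepsilon>0$ and put $\phi_s=\varepsilon/\mu_{\max}+s+\varepsilon\mu_{\min}s^2$. For $k=0,1,2$, the series $\sum_{s\ge0}s^k\mu^2(1-\mu)^{2s}$ is at most $\mu$, $1/4$ and $2/\mu$, respectively. By Cauchy–Schwarz,
$$a_{T,j}^2\le\Big(\frac14+3\varepsilon\Big)\sum_{s<T}\frac{u_{T-s,j}^2}{\phi_s},\qquad\text{so}\qquad R^2\le\Big(\frac14+3\varepsilon\Big)\sum_{s<T}\frac1{\phi_s}.$$
In the last sum, the range $s\le1/\gamma$ contributes $O_\varepsilon(1)$, and the range $1/\gamma<s\le H/\gamma$ contributes at most $\log H+1$. The remaining range is nonempty only if $H=1/\lambda_p$. There the quadratic term of $\phi_s$ bounds the contribution by $O_\varepsilon(1)$. Since $\varepsilon$ is arbitrary, the claim follows.

**Step 3: equality for regular spectra.** Fix $\varepsilon>0$. By regularity and Lemma A.1, there is a $J$ such that, for $j\ge J$,
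$$\lambda_j\le(1+\varepsilon)\lambda_{j+1},\qquad\mu_j\ge\frac{\tau\lambda_j}{1+\varepsilon},\qquad1-\mu_j\ge e^{-(1+\varepsilon)\tau\lambda_j}.$$
Let $q\le p$ be the last index with $\lambda_q\ge1/H$. Then $\lambda_q=(1+o(1))/H$, and $L:=\log(\lambda_J/\lambda_q)=\log H+O_\varepsilon(1)$.

In (6), take $x_j^2=\log(\lambda_j/\lambda_{j+1})/L$ for $J\le j<q$, and $x_j=0$ otherwise. With $\zeta=2(1+\varepsilon)^2\tau$ and $s\ge1$,
$$\|M(I-M)^sx\|^2\ge\frac{\tau^2}{(1+\varepsilon)^2L}\int_{\lambda_q}^{\lambda_J}ye^{-\zeta sy}dy=\frac1{4(1+\varepsilon)^6Ls^2}\int_{\zeta s\lambda_q}^{\zeta s\lambda_J}ye^{-y}dy.$$
For a suitable $C_\varepsilon>1$, the last integral is at least $1-\varepsilon$ whenever $C_\varepsilon/\gamma\le s\le H/(C_\varepsilon\gamma)$. These $s$ are smaller than $T$, and their reciprocals sum to $\log H-O_\varepsilon(1)$. Summing square roots and letting $\varepsilon\to0$ gives $R^2\ge(\frac14-o(1))\log H$.

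**Step 4: the variance recursion.** Define
$$v_{t,j}=\mathrm{Var}(w_{t,j}),\quad d_t=u_t-a_{t-1},\quad\Gamma_{jk}=\mathbb EQ_{jk}^2,\quad N_j=\lambda_j\mathbb E\|K^{-1}g_j\|^2.$$
Let $A=I-2M+\Gamma$. Its entries are $\mathbb E[(I-Q)_{jk}^2]$, so it is symmetric and entrywise nonnegative.

If $k\ne l$, one of these indices differs from $j$. Changing the sign of that feature shows that $Q_{jk}Q_{jl}$ and $(I-Q)_{jk}(I-Q)_{jl}$ have mean zero. So (4) gives
$$v_{t,j}=(Av_{t-1})_j+\sum_k(\Gamma-M^2)_{jk}\frac{d_{t,k}^2}{\lambda_k}+\sigma^2N_j.\tag{7}$$
We have $N_j\asymp\gamma^2\lambda_j$. The upper bound is Lemma A.1(a), and the lower bound follows from $\mu_j/\lambda_j\le(nN_j/\lambda_j)^{1/2}$.

Next, $\|K^{-1}-K_{-k}^{-1}\|\le\lambda_k\|K_{-k}^{-1}\|^2\|g_k\|^2$. For $k\ne j$, the vector $g_k$ is independent of $(K_{-k},g_j)$. Hence (3) and Hölder's inequality give
$$\frac{\Gamma_{jk}}{\lambda_j\lambda_k}=\mathbb E\|K_{-k}^{-1}g_j\|^2+O(\gamma^3\lambda_k)=\frac{N_j}{\lambda_j}\big(1+O(\lambda_k)\big).$$
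Since $|d_{t,k}|\le2$, the term $k=j$ in (7) is $O(N_j)$. Since the spectrum is summable, (7) becomes $v_{t,j}=(Av_{t-1})_j+N_j(\|d_t\|^2+O(1))$. Regarding $\lambda,\mu,N$ as vectors, we obtain
$$V_T=\sum_{s<T}h_s\big(\|d_{T-s}\|^2+O(1)\big),\qquad h_s:=\lambda^\top A^sN\ge0.\tag{8}$$
Taking $d_t=0$ and $\sigma=1$ in (7) shows that $\nu=\sum_{s\ge0}h_s$.

**Step 5: the weights $h_s$.** Vector inequalities in this step are entrywise. Since $Q^2\preceq Q$, we have $\Gamma\mathbf 1\le\mu$ and $(I-A)\mathbf 1\ge\mu$. In particular $\|A\|<1$. For $\eta\ge0$, telescoping gives
$$y_\eta:=\sum_{s\ge0}(1+\eta)^{-s-1}A^s\mu\le\mathbf 1.$$
Also $h_s\le C\mu^\top A^s\mu$, so $\nu\le C\mu^\top y_0\le C\gamma$.

If $\rho=0$, then $Q^2=Q$ and $(I-A)\mathbf 1=\mu$. In this case $\tau\nu\ge\mu^\top(I-A)^{-1}N=\mathbf 1^\top N=\tau$, so $\nu\ge1$.

For $\eta>0$, the equation $((1+\eta)I-A)y_\eta=\mu$ gives $(\eta+2\mu_j)y_{\eta,j}=\mu_j+(\Gamma y_\eta)_j\le2\mu_j$. By the resolvent identity,
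$$\frac12\sum_{s+1\ge1/\eta}\mu^\top A^s\mu\le\mu^\top(y_0-y_\eta)=\eta\,y_0^\top y_\eta\le\sum_j\min\{\eta,2\mu_j\}.$$
Taking $\eta=\gamma/k$ with $k\ge1$ yields
$$\sum_{s+1\ge k/\gamma}h_s\le C\sum_{j=1}^\infty\min\{1/k,\lambda_j\}=:\varepsilon_k.\tag{9}$$
Here $\varepsilon_k\to0$ as $k\to\infty$, and $\varepsilon_k$ does not depend on $p$ or $\rho$.

**Step 6: conclusion.** By (8), every sequence has $V_T\le\nu(R+1)^2+C$. Now take a sequence with $\|a_T\|=R$, and fix $k\ge1$. For large $H$ we have $k/\gamma\le T$. Each update moves $a_t$ by at most $2\sum_j\mu_j\le C\gamma$. So $\|d_{T-s}\|\ge R-Ck$ whenever $s+1<k/\gamma$. By (8) and (9),
$$V_T\ge(\nu-\varepsilon_k)(R-Ck)_+^2-C.$$
Let $H\to\infty$ and then $k\to\infty$. The supremum of $\|a_T\|^2+V_T$ is $(1+\nu+o(1))R^2$. Lemma A.2(c) and Steps 1–3 complete the proof. ∎

### B.6 Proof of the upper bound in Theorem 4.2

Fix $\beta\in(\theta,1)$. Constants in this subsection may depend on $\beta$. We first prove that, for every $T\ge1$,
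$$\|a_T\|^2\le C(1+\gamma T)^\beta.\tag{10}$$

**Step 1: a pointwise constraint.** Let $\bar a_t=(a_t+a_{t-1})/2$. The mean of (2) can be written as
$$a_t-a_{t-1}=\tau_t\Lambda y_t,\qquad y_t=B_t(u_t-\bar a_t),\qquad B_t=\tau_t^{-1}\Lambda^{-1/2}\widehat M_t\Lambda^{-1/2}.$$
Choose $k\in(0,1)$ with $\frac{\kappa-k}{\kappa+k}<\delta_\beta$. For an index $J$ chosen below, put $k_j=k$ for $j>J$, and $k_j=k_0:=1/(1+C_0\lambda_1)$ for $j\le J$. If $J$ is large, Lemma A.1(c) gives $L:=\mathrm{diag}(k_j)\preceq B_t\preceq\kappa I$. Define
$$\Phi_j(a,y)=\frac{(y+k_ja)(y+\kappa a)}{\kappa-k_j}.$$
The matrix $P=B_t-L$ satisfies $0\preceq P\preceq\kappa I-L$, and therefore $P(\kappa I-L)^{-1}P\preceq P$. Evaluating at $u_t-\bar a_t$ gives $\sum_j\Phi_j(\bar a_{t,j}-u_{t,j},y_{t,j})\le0$. Since $\|u_t\|\le1$ and $\|y_t\|\le\kappa(1+\|\bar a_t\|)$,
$$\sum_j\Phi_j(\bar a_{t,j},y_{t,j})\le C(1+\|\bar a_t\|).\tag{11}$$

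**Step 2: reversing time.** Take $s_T\ge1$, also chosen below, and set $s_{t-1}=s_t+\tau_t$. Let $a(s)$ be piecewise linear with $a(s_t)=a_t$. On $(s_t,s_{t-1})$, set $\bar a(s)=\bar a_t$ and $y(s)=y_t$. Then $a'=-\Lambda y$ and $a(s_0)=0$. Write
$$\langle f\rangle=\int_{s_T}^{s_0}s^{\beta-1}f(s)\,ds,\qquad Z=\langle1+\|\bar a\|^2\rangle.$$
The constants in (11) and in the next two steps do not depend on $J$ or $s_T$.

**Step 3: coordinates $j>J$.** With $m=(\kappa+k)/2$ and $r=(\kappa-k)/2$,
$$(\kappa-k)\Phi_j(a_j,y_j)=m^2\Big(a_j-\frac{a_j'}{m\lambda_j}\Big)^2-r^2a_j^2.$$
Since $r<m\delta_\beta$, Lemma A.3 gives $\langle\Phi_j(a_j,y_j)\rangle\ge c\langle a_j^2\rangle$. Moreover, $|a_j-\bar a_j|\le C\lambda_J|y_j|$. Thus
$$\sum_{j>J}\langle\Phi_j(\bar a_j,y_j)\rangle\ge c\sum_{j>J}\langle\bar a_j^2\rangle-C\lambda_JZ.$$

**Step 4: coordinates $j\le J$.** Let $\psi_j$ be the piecewise linear interpolation of the values $a_{t,j}^2$. Then $\bar a_jy_j=-\psi_j'/(2\lambda_j)$, and $\sum_j\psi_j\le C(1+\|\bar a\|^2)$. Since $\psi_j\ge0$ and $\psi_j(s_0)=0$, integration by parts gives
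$$\langle\bar a_jy_j\rangle\ge-\frac{\langle\psi_j\rangle}{2\lambda_Js_T}.$$
Using $(\kappa-k_0)\Phi_j(\bar a_j,y_j)\ge\kappa k_0\bar a_j^2+(\kappa+k_0)\bar a_jy_j$, we get
$$\sum_{j\le J}\langle\Phi_j(\bar a_j,y_j)\rangle\ge c\sum_{j\le J}\langle\bar a_j^2\rangle-\frac{CZ}{\lambda_Js_T}.$$

**Step 5: proof of (10).** Combining Steps 3 and 4 with (11),
$$c\langle\|\bar a\|^2\rangle\le C\langle1+\|\bar a\|\rangle+C\Big(\lambda_J+\frac1{\lambda_Js_T}\Big)Z.$$
Choose $J$ and then $s_T$ so that the coefficient of $Z$ is at most $c/2$. Both choices are independent of $p,T,\rho$. Young's inequality then gives $Z\le C\langle1\rangle\le C(1+\gamma T)^\beta$. Extending $a$ by zero beyond $s_0$, we obtain
$$\|a_T\|\le\int_{s_T}^{s_T+1}(\|a\|+\|a'\|)\,ds\le C\sqrt Z.$$
This proves (10).

**Step 6: dependence on $p$.** The mean is linear in the ground truths. We have $\|I-M_t\|\le e^{-c\gamma\lambda_p}$ and $\|M_tw_t^*\|\le C\gamma\lambda_p^{-1/2}$. So the ground truths before the last $T_0$ tasks contribute at most $C\lambda_p^{-3/2}e^{-c\gamma\lambda_pT_0}$ to $\|a_T\|$. This is $O(1)$ for $T_0=\lceil C'(\gamma\lambda_p)^{-1}\log(2+1/\lambda_p)\rceil$ with $C'$ large. Applying (10) to the last $\min\{T,T_0\}$ tasks gives
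$$\|a_T\|^2\le C\big((2+H)\log(2+H)\big)^\beta.$$
The same bound holds at all earlier times. Since $\beta>\theta$ is arbitrary, Lemma A.2(b) and (c) finish the proof. ∎

### B.7 Proof of the lower bound in Theorem 4.2

Fix $\beta\in(0,\theta)$. Constants may again depend on $\beta$.

**Claim.** *There is an $\eta\in(0,1)$ with the following property. If $\gamma T$ is sufficiently large and $\gamma T\lambda_p\le\eta$, then some admissible sequence with a common ground truth satisfies*
$$\|w^*\|_\Lambda=1,\qquad\|w^*\|^2\le\gamma T/\eta,\qquad\|\mathbb Ew_T-w^*\|_\Lambda^2\ge c(\gamma T)^\beta.\tag{12}$$

**Step 1: a trajectory for the error.** Choose $\kappa'\in(1,\kappa)$ with $\delta':=\frac{\kappa'-1}{\kappa'+1}>\delta_\beta$, and put $m=(\kappa'+1)/2$. We will take $\eta$ small, then $J$ large, then $s_T$ large, all independently of $p,T,\rho$. Let $\bar\tau$ be given by Lemma A.4, and put $s_t=s_T+(T-t)\bar\tau$.

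Let $q\le p$ be the last index with $\lambda_q\ge\eta/(\gamma T)$. For large $\gamma T$, regularity and $\gamma T\lambda_p\le\eta$ give $\lambda_q\le2\eta/(\gamma T)$. With $\Delta_j=\log(\lambda_j/\lambda_{j+1})$, define
$$d_j(s)=\Delta_j^{1/2}(m\lambda_j)^{\beta/2}D(m\lambda_js)\quad(J<j<q),$$
and set the other coordinates to zero.

For $s\in[s_T,s_0]$, write $x_j=m\lambda_js$. Let $f$ be any of $D^2$, $(D-D')^2$ and $e^{-(b-1)x}$. Then
$$\sum_{J<j<q}\Delta_jx_j^\beta f(x_j)\tag{13}$$
is a Riemann sum, in the variable $\log x$, for $\int_0^\infty x^{\beta-1}f(x)\,dx$. Its mesh is at most $\sup_{j>J}\Delta_j$. Its endpoints satisfy $x_{J+1}\ge\lambda_{J+1}s_T$ and, once $\gamma T\ge s_T$, $x_q\le C\eta$.

As a function of $\log x$, the integrand $x^\beta f(x)$ is integrable and has bounded variation. Our choices therefore make (13) arbitrarily close to the integral, uniformly in $s\in[s_T,s_0]$. In particular, $s^\beta\|d(s)\|^2$ is uniformly close to $\int_0^\infty x^{\beta-1}D^2dx$.

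**Step 2: covariances that produce this trajectory.** Put
$$y_t=(\bar\tau\Lambda)^{-1}\big(d(s_{t-1})-d(s_t)\big).$$
We have $|D''(x)|\le Ce^{-(b-1)x/2}$ and $m\bar\tau\lambda_j\le C\lambda_J$ for $j>J$. The mean value theorem gives, at $s=s_{t-1}$ and for $J<j<q$,
$$d_j(s)-\frac{y_{t,j}}m=\Delta_j^{1/2}(m\lambda_j)^{\beta/2}\Big[(D-D')(x_j)+O\big(\lambda_Je^{-(b-1)x_j/2}\big)\Big].$$
By Step 1 and the equality in Lemma A.3, the ratio $\|d(s)-y_t/m\|/\|d(s)\|$ can be made uniformly close to $\delta_\beta$. Fix the parameters so that it is at most $\delta'$. Then
$$\|y_t-m\,d(s_{t-1})\|\le\frac{\kappa'-1}2\,\|d(s_{t-1})\|.$$

Any unit vector can be mapped to any other by a symmetric orthogonal matrix. So there is a symmetric $E_t$ on the coordinates $j>J$ with $\|E_t\|\le(\kappa'-1)/2$ and $E_td(s_{t-1})=y_t-m\,d(s_{t-1})$. The matrix $B_t=mI+E_t$ satisfies
$$I\preceq B_t\preceq\kappa'I,\qquad B_td(s_{t-1})=y_t.$$
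Let $\Sigma_t$ be the covariance that Lemma A.4 provides for $B_t$.

**Step 3: the ground truth.** Set $u=d(s_0)/\|d(s_0)\|$ and $w^*=\Lambda^{-1/2}u$. Then $\|w^*\|_\Lambda=1$ and $\|w^*\|^2\le1/\lambda_q\le\gamma T/\eta$.

The residual $u-a_t$ stays supported on $j>J$. There it obeys
$$u-a_t=(I-\bar\tau\Lambda_{>J}B_t)(u-a_{t-1}).$$
By induction, $u-a_t=d(s_t)/\|d(s_0)\|$. Step 1 now gives $\|u-a_T\|^2\ge\frac12(s_0/s_T)^\beta\ge c(\gamma T)^\beta$. This proves the claim.

**Step 4: arbitrary horizons.** If $\gamma T\lambda_p\to0$, the claim applies directly. In general, apply it to $T'=\lfloor\eta H/\gamma\rfloor$ tasks, and precede them by $T-T'$ copies of the task $(\Lambda,0)$. These copies leave the mean at zero. In both cases $\|a_T\|^2\ge cH^\beta$ for large $H$. Lemma A.2(c) gives $F^*,G^*\ge cH^\beta$, and $\beta<\theta$ was arbitrary. ∎

### B.8 Proof of Corollary 4.3

By Lemma A.2(a), there is a deterministic $t_0<T$ with $\mathbb E\|w_{t_0}-w^*\|_\Lambda^2\le C/(\gamma T)$. Given $w_{t_0}$, the process $w_t-w_{t_0}$ is the learner (1), started at zero with ground truth $w^*-w_{t_0}$. Since $\sigma=0$, it is linear in that ground truth. Section B.6 therefore gives
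$$\mathbb E\|w_T-w^*\|_\Lambda^2\le C_\varepsilon(\gamma T)^{\theta+\varepsilon-1}.$$

Conversely, rescaling the ground truth in (12) to unit Euclidean norm gives $\mathbb E[G_T]\ge c_\beta(\gamma T)^{\beta-1}$ for every $\beta\in(0,\theta)$.

By (5) and Lemma A.2(a), $\mathbb E[F_T]=\frac T{T-1}\mathbb E[G_T]+O(1/(\gamma T))$. So forgetting has the same exponent. Finally, $1-\theta=4\sqrt\kappa/(1+\sqrt\kappa)^2$. ∎

### B.9 Proofs of the propositions

**Proposition 4.4.** The vectors $u_1,\dots,u_T$ span at most $p/2$ dimensions. Map their span isometrically into the coordinates $j>p/2$. The corresponding $\lambda_j$ meet $O(1)$ dyadic intervals. Step 1 of Section B.5 gives $\|a_t\|\le C$ for the new sequence, and Lemma A.2 applies. ∎

**Proposition 4.5.** All $M_t$ are diagonal. So $a_{T,j}$ is a combination of the $u_{T-s,j}$ with nonnegative weights of total at most one. The weight at lag $s$ is at most
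$$C\gamma\lambda_je^{-c\gamma\lambda_js}\le C\min\{\gamma,1/s\}\,e^{-c\gamma\lambda_ps/2}.$$
The right side does not depend on $j$, and its sum over $s<T$ is at most $C\log(2+H)$. Jensen's inequality bounds $\|a_T\|^2$ by this sum, and likewise at earlier times. Apply Lemma A.2. ∎

**Proposition 4.6.** Let expectations include the choice of tasks. Put $\bar M=\mathbb EM_t$ and $w^\circ=\bar M^{-1}\mathbb E[M_tw_t^*]$. Then $\mathbb Ew_t=(I-(I-\bar M)^t)w^\circ$. By Cauchy–Schwarz,
$$c\gamma\|\mathbb Ew_t\|_\Lambda^2\le\|w^\circ\|_{\bar M}^2\le\mathbb E\|w_t^*\|_{M_t}^2\le C\gamma.$$
The proof of Lemma A.2(b) applies with the middle term of (4) replaced by the centered version of $Q_t(w_t^*-\mathbb Ew_{t-1})$. Hence $\mathbb E\|w_T\|_\Lambda^2\le C$. Finally, $F_T\le2G_T\le4\kappa(1+\|w_T\|_\Lambda^2)$. ∎

**Proposition 5.1.** By convexity, $\mathcal L_i(\bar w)\le\frac\kappa T\sum_{t=1}^T\|w_t-w_i^*\|_\Lambda^2$. Both claims follow from Lemma A.2(a). ∎
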